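\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{The Complexity of Tensor Methods When the Norm Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimization of convex functions with Lipschitz $p$-th derivative in badly chosen coordinates. Let $M_p$ be the Lipschitz constant, $D$ the diameter of the initial level set, and $\e$ the accuracy. Let $\chi$ be the value of $M_pD^{p+1}/\e$ in the standard norm, and $\Gamma$ its value in the best Euclidean norm, which the method does not know. The guarantees of optimal tensor methods are polynomial in $\chi$. We show that for every $p\ge2$ the dimension-free randomized oracle complexity is
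\[
\Theta\big(\Gamma^{\frac{2}{p-1}}\log\log\chi\big)
\]
whenever $\Gamma$ exceeds a constant and $\log\chi\ge\log^2\Gamma$. Thus higher derivatives remove almost all of the cost of ill-conditioning, without strong convexity or self-concordance. They cannot remove all of it: no affine-invariant method has a dimension-free guarantee on this class. For unknown norms of $\ell_s$ type the exponent becomes $s/(p+1-s)$. At $s=p+1$, which includes the first-order case, the dependence on $\chi$ is polynomial. For uniformly convex functions of degree $p+1$ we obtain linear convergence at a rate that depends only on the $p$-th order condition number in the unknown norm.
\end{abstract}

\section{Introduction}

Our subject is the problem
\begin{equation}\label{eq:problem}
f(x)\to\min_{x\in\R^n},
\end{equation}
where $f$ is convex and its $p$-th derivative is $M_p$-Lipschitz. When this property is measured in a given Euclidean norm, the complexity of \eqref{eq:problem} is known. Gasnikov et al.\ \cite{G18} combined the tensor step of \cite{N21} with the scheme of \cite{MS13}. Their method needs $O((M_pR^{p+1}/\e)^{2/(3p+1)})$ iterations, where $R$ bounds the distance to a solution; see also \cite{BJ19,JWZ19}. The logarithmic cost of the line search was removed in \cite{CH22b,KG22}, and the exponent is optimal \cite{ASS19}. For functions that are uniformly convex of degree $p+1$ with constant $\sigma_{p+1}$, the paper \cite{G18} introduced the $p$-th order condition number $\gamma=M_p/\sigma_{p+1}$ and obtained the bound $O(\gamma^{2/(3p+1)}\log(1/\e))$. Bai \cite{B26} recently matched it with a lower bound for deterministic methods.

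As noted in \cite{G18}, these results hold in the norm $\la Bh,h\ra^{1/2}$ for any $B\succ0$. But the method must be given $B$. A linear change of variables can increase $M_pR^{p+1}$ by an arbitrary factor, and the guarantees then deteriorate polynomially. Newton's method is not affected by such a change, and this is a main reason for using higher derivatives. We ask whether some tensor method can compete with the best choice of $B$, globally and independently of the dimension.

The answer involves two numbers. Let $D$ be the diameter of the initial level set, as in \cite{NP06}. Let $\chi$ bound $M_pD^{p+1}/\e$ in the standard norm, and let $\Gamma$ bound the same quantity in some unknown Euclidean norm. For $p\ge2$ we construct a method that makes
\begin{equation}\label{eq:main}
O\big(\Gamma^{\frac2{p-1}}\log\log\chi\big)
\end{equation}
oracle calls on average. We prove that this product is optimal up to a constant when $\log\chi\ge\log^2\Gamma$. Apart from the double logarithm, the error after $N$ calls is therefore $M_pD^{p+1}N^{-(p-1)/2}$, with $M_p$ and $D$ measured in the best norm. For $p=1$ every method pays a power of $\chi$. So the gap between first-order and higher-order smoothness is much wider here than for a known norm.

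The method takes its trust region from the derivatives at an auxiliary point. Each rejected step moves that point along the rejected direction, with a random sign. Such a move increases the squared distance from the start by more than it increases the suitably normalized objective. In a bounded level set this can happen only a bounded number of times on average, in any dimension.

Earlier affine-invariant guarantees assume that the geometry is available. In the theory of self-concordant functions \cite{NN94,DN24,H22}, smoothness is measured by the Hessian at the current point. Contracting-point methods \cite{DN23} use a known bounded feasible set, and non-Euclidean tensor methods \cite{CGM24} use a known norm. In our class the Hessian may vanish on open sets. Cutting-plane methods depend only logarithmically on the conditioning, but their complexity grows with $n$.

Several ingredients come from earlier work. The idea that high smoothness forces some Taylor polynomial to control the norm goes back to Kurzweil \cite{K54} and Deville \cite{D89}, and our potential is of the kind used by Pisier \cite{P75}. Bisection on an exponent gives double logarithms in parameter-free optimization \cite{CH22}. The lower bounds use Nesterov's chain of differences \cite{N21}, random rotations \cite{WS16,CD20}, and the smooth maximum of \cite{A13}, which Bai \cite{B26} also uses to hide one scale behind another.

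\medskip\noindent\textbf{Our contributions.}
\begin{itemize}
\item We give a method with complexity \eqref{eq:main}, and extend it to unknown norms such as $\|Ah\|_s$ with $2\le s<p+1$ (Theorem~\ref{th:upper}).
\item We prove a matching lower bound for randomized methods, including the factor $\log\log\chi$. We also show that the dependence on $\chi$ becomes polynomial at $s=p+1$ (Theorem~\ref{th:lower}).
\item For uniformly convex functions of degree $p+1$ we remove $\chi$ completely. In an unknown Euclidean norm, a fixed reduction of the residual costs $\gamma^{2/(p-1)}$ calls, up to a factor $\log\log\gamma$ (Theorem~\ref{th:uc}).
\end{itemize}

\noindent\textbf{Notations and generalities.} We write $\|\cdot\|_2$ for the standard norm and $|\cdot|$ for the unknown norm; on scalars, $|\cdot|$ is the absolute value. Multilinear forms carry the induced norms. An oracle call returns $f$ and its derivatives up to order $p$ at one point. Let $\Omega_x(h)=\sum_{j=0}^p\nabla^jf(x)[h]^j/j!$. If $\nabla^pf$ is $M_p$-Lipschitz in the norm $|\cdot|$, then
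\[
|f(x+h)-\Omega_x(h)|\le \tfrac{M_p}{(p+1)!}|h|^{p+1}.
\]
For $s\ge2$, we call a norm \emph{$s$-convex} if it satisfies Clarkson's inequality
\begin{equation}\label{eq:clarkson}
\tfrac12|x+h|^s+\tfrac12|x-h|^s\ge|x|^s+|h|^s .
\end{equation}
The $2$-convex norms are exactly the Euclidean ones. Any norm $(\sum_i\|A_ih\|_2^s)^{1/s}$ is $s$-convex, since for each summand the left side of \eqref{eq:clarkson} is at least $(\|A_ix\|_2^2+\|A_ih\|_2^2)^{s/2}$.

Fix $x_0$, $R$ and $\Delta_0>\e>0$. The class $\mathcal F_{p,s}(\Gamma,\chi)$ consists of the convex functions with a minimizer $x_*$ and minimum $f^*\ge f(x_0)-\Delta_0$ for which $S=\{f\le f^*+\Delta_0\}$ satisfies two conditions:
\begin{itemize}
\item[(i)] in some $s$-convex norm, $\nabla^pf$ is $M_p$-Lipschitz, $S$ has diameter at most $D$, and $M_pD^{p+1}\le\Gamma\e$;
\item[(ii)] in the standard norm, $\nabla^pf$ is $\bar M_p$-Lipschitz, $S$ has diameter at most $R$, and $\bar M_pR^{p+1}\le\chi\e$.
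\end{itemize}
We assume $1\le\Gamma\le\chi$ and $\chi\ge16$. A method knows $p,s,x_0,\Delta_0,R,\e,\Gamma,\chi$, but not the norm in (i). It must find an $\e$-solution, that is, a point with $f(x)-f^*\le\e$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $p$ and $s$ and may change from line to line.

\section{Tensor Method for an Unknown Norm}\label{sec:method}

In this section $2\le s<p+1$ and $\mu=s/(p+1-s)$. For a current bound $\Delta$ on the residual, put
\[
\nu_y(h)=\max_{2\le j\le p,\ j\text{ even}}\Big|\frac{\nabla^jf(y)[h]^j}{\Delta}\Big|^{1/j},
\qquad
\delta_y(h)=\frac{f(y+h)+f(y-h)-2f(y)}{2\Delta}.
\]
The function $\nu_y$ is positively homogeneous. For $p\in\{2,3\}$ it is a multiple of the Hessian seminorm at $y$.

\begin{theorem}\label{th:upper}
For every $n$ and every $f\in\mathcal F_{p,s}(\Gamma,\chi)$, Algorithm~\ref{alg:main} returns an $\e$-solution with probability one. Its expected number of oracle calls is at most
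\[
C\,\Gamma^{\frac{s}{p+1-s}}\log\log\chi .
\]
\end{theorem}

The algorithm uses three constants. The constant $a\ge1$ comes from Lemma~\ref{lem:triangle}. The constant $c_0$ is so small that, for all $K\ge1$, the number $\eta=c_0K^{-\mu}$ satisfies
\begin{equation}\label{eq:eta}
6a\sqrt\eta\,K^{\frac1{p+1}}\le1,
\qquad
2^{-s}\Big(\frac{\eta}{4K}\Big)^{\frac s{p+1}}\ge2\eta .
\end{equation}
The first inequality can be met because $\mu\ge2/(p+1)$. In the second, the powers of $K$ cancel and $s/(p+1)<1$. Finally, $b=(a/\sqrt{c_0})^{p+1}$.

\begin{algorithm}[ht]
\caption{Tensor method for an unknown norm}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $E=6^{p+1}\Gamma\e$, $x=x_0$, $\Delta=\Delta_0$.
\IF{$\Delta_0>(b+1)E$}
\STATE (Initial phase.) Set $K=1$, $\eta=c_0$, $w=\bar x=x_0$.
\STATE Find $h$ minimizing $\Omega_{x_0}(h)$ subject to $\nu_w(h)\le a$ and $\|h\|_2\le R$.
\STATE If $f(x_0+h)>\Omega_{x_0}(h)+bE$, call \textsc{Move}$(\sqrt\eta\,h/a)$ and go to line 4.
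\STATE Set $x=x_0+h$ and $\Delta=(b+1)E$.
\ENDIF
\WHILE{$\Delta>\e$}
\STATE Set $x=\textsc{Stage}(x,\Delta,\max\{1,E/\Delta\})$, and then halve $\Delta$.
\ENDWHILE
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Stage}$(\bar x,\Delta,K)$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE Set $\eta=c_0K^{-\mu}$ and $x=w=\bar x$.
\STATE Find $h$ with $\la\nabla f(x),h\ra\le-3\eta\Delta$, \ $\nu_x(h)\le\sqrt\eta$, \ $\nu_w(h)\le\sqrt\eta$, \ $\|h\|_2\le R$.\\ If there is no such $h$, return $x$.
\STATE If $f(x+h)\le f(x)-\eta\Delta$, replace $x$ by $x+h$. Otherwise call \textsc{Move}$(h)$.
\STATE Go to line 2.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Move}$(v)$, which updates the auxiliary point $w$}\label{alg:move}
\begin{algorithmic}[1]
\STATE If $\delta_w(v)\le\eta$, set $\lambda=1$. Otherwise find $\lambda=2^{-i}$, $i\ge1$, with $\delta_w(\lambda v)\le\eta<\delta_w(2\lambda v)$, by bisection on $i$.
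\STATE Replace $w$ by $w+\lambda v$ or $w-\lambda v$, each with probability $1/2$.
\STATE If $f(w)>f(\bar x)+\Delta$, set $w=\bar x$.
\end{algorithmic}
\end{algorithm}

\subsection{One stage of the method}

Throughout this subsection we assume that $f(\bar x)-f^*\le\Delta$, that $K\ge1$, and that $R$ bounds the standard diameter of $\{f\le f^*+\Delta\}$. We also assume that, in some $s$-convex norm,
\begin{equation}\label{eq:standing}
\operatorname{diam}\{f\le f^*+6\Delta\}\le1,
\qquad
|f(y+h)-\Omega_y(h)|\le K\Delta|h|^{p+1}\quad\text{for all }y,h.
\end{equation}
By line 3 of \textsc{Move}, we have $f(w)\le f^*+2\Delta$ between calls. The first lemma shows that the trust region always contains a useful step.

\begin{lemma}\label{lem:triangle}
There is $a=a(p)\ge1$ such that $\nu_y(x_*-x)\le aK^{1/(p+1)}$ whenever $f(x),f(y)\le f^*+2\Delta$.
\end{lemma}

\begin{proof}
Let $\theta=K^{-1/(p+1)}\le1$, and consider the polynomial
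\[
P(t_1,t_2)=\frac1\Delta\Big(\Omega_y\big(\theta t_1(x-y)+\theta t_2(x_*-y)\big)-f^*\Big).
\]
Let $t_1,t_2\ge0$ and $t_1+t_2\le1$. The argument $h$ of $\Omega_y$ then has $|h|\le\theta$, and $0\le f(y+h)-f^*\le2\Delta$ by convexity. By \eqref{eq:standing}, $|P|\le3$ on this triangle. Since $\deg P\le p$, the coefficients of $P$ are bounded by a constant depending only on $p$. So are the coefficients of $t\mapsto P(-t,t)$. For $j\ge1$ these equal $\theta^j\nabla^jf(y)[x_*-x]^j/(j!\,\Delta)$.
\end{proof}

Odd Taylor terms cancel in $\delta_y$, and $\sum_{j=2,4,\dots}1/j!<3/4$. Since $\eta\le1$, we get
\begin{equation}\label{eq:second}
\nu_y(h)\le\sqrt\eta
\quad\Longrightarrow\quad
\delta_y(h)\le\tfrac34\eta+K|h|^{p+1}.
\end{equation}
For such $h$, the observable event $\delta_y(h)>\eta$ therefore certifies that $|h|^{p+1}>\eta/(4K)$. We call an execution of \textsc{Move}$(v)$ \emph{valid} if
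\[
\nu_w(v)\le\sqrt\eta\qquad\text{and}\qquad |v|^{p+1}\ge\frac{\eta}{4K}.
\]

\begin{lemma}\label{lem:walk}
Start from $w=\bar x$. Any adaptively chosen sequence of valid calls of \textsc{Move} has expected length at most $2/\eta$.
\end{lemma}

\begin{proof}
Consider the potential
\[
\Phi(w)=\frac{f(w)-f(\bar x)}{\Delta}-|w-\bar x|^s .
\]
It starts at $0$, and it is at least $-2$ between calls.

Fix a valid call. If $\lambda<1$, then $\delta_w(2\lambda v)>\eta$, and \eqref{eq:second} gives $|2\lambda v|^{p+1}\ge\eta/(4K)$. If $\lambda=1$, the same inequality follows from validity. In both cases $|\lambda v|^s\ge2\eta$ by \eqref{eq:eta}. Now \eqref{eq:clarkson} yields
\[
\tfrac12\Phi(w+\lambda v)+\tfrac12\Phi(w-\lambda v)
\le\Phi(w)+\delta_w(\lambda v)-|\lambda v|^s\le\Phi(w)-\eta .
\]

Next we check that line 3 does not increase $\Phi$. The two residuals $f(w\pm\lambda v)-f^*$ are nonnegative, and their sum is at most $2(2+\eta)\Delta\le6\Delta$. By \eqref{eq:standing}, the new point $w'$ satisfies $|w'-\bar x|\le1$. If $f(w')>f(\bar x)+\Delta$, then $\Phi(w')>0=\Phi(\bar x)$.

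Thus each call lowers the conditional expectation of $\Phi$ by at least $\eta$. If $N$ is the number of calls, then $\eta\,\mathbb E\min\{N,k\}\le2$ for every $k$. Let $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:stage}
\textsc{Stage} accepts at most $1/\eta$ steps and calls \textsc{Move} at most $2/\eta$ times on average. Its output satisfies $f(x)-f^*\le\Delta/2$.
\end{lemma}

\begin{proof}
Each accepted step lowers $f$ by at least $\eta\Delta$, which gives the first claim. Convexity gives $f(x-h)\ge f(x)-\la\nabla f(x),h\ra$, and hence
\[
f(x+h)\le f(x)+\la\nabla f(x),h\ra+2\Delta\,\delta_x(h).
\]
So a rejected step has $\delta_x(h)>\eta$. By \eqref{eq:second} at $y=x$, the call \textsc{Move}$(h)$ is valid, and Lemma~\ref{lem:walk} applies.

Suppose that $f(x)-f^*>\Delta/2$, and take $h=6\eta(x_*-x)$. Then $\la\nabla f(x),h\ra\le-3\eta\Delta$. Lemma~\ref{lem:triangle} and \eqref{eq:eta} give $\nu_x(h),\nu_w(h)\le\sqrt\eta$. Also $\|h\|_2\le R$, because $6\eta\le1$. Hence the stage does not stop at $x$.
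\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

Rescale the unknown norm so that $D=1/6$. Then $M_p\le E$, and the Taylor remainder is at most $E|h|^{p+1}$. By convexity, $\{f\le f^*+6\Delta\}\subseteq x_*+6(S-x_*)$ for $\Delta\le\Delta_0$. Therefore \eqref{eq:standing} holds in every stage. It also holds in the initial phase, where $E\le\Delta_0$ and $K=1$.

Consider the initial phase. By Lemma~\ref{lem:triangle}, the vector $x_*-x_0$ is feasible in line 4, so $\Omega_{x_0}(h)\le f^*+E$. The point in line 6 thus has residual at most $(b+1)E$. If \textsc{Move} is called in line 5, then $|h|^{p+1}>b$. Its argument $v$ has $|v|>1$ and $\nu_w(v)\le\sqrt\eta$, so the call is valid. By Lemma~\ref{lem:walk}, there are at most $2/c_0$ such calls on average. After this phase, Lemma~\ref{lem:stage} preserves the inequality $f(x)-f^*\le\Delta$. Hence the output is an $\e$-solution.

We now bound the cost of one call of \textsc{Move}. Its argument always satisfies $\nu_w(v)\le\sqrt\eta$ and $\|v\|_2\le R$, and $\Delta>\e$. Repeating the derivation of \eqref{eq:second} in the standard norm gives
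\[
\delta_w(\lambda v)\le\tfrac34\eta+\chi\lambda^{p+1},\qquad 0<\lambda\le1 .
\]
So the test $\delta_w(2^{-i}v)\le\eta$ succeeds at $i=\lceil\log_2(4\chi/\eta)\rceil$. This index is $O(\log\chi)$, because $K\le6^{p+1}\Gamma\le6^{p+1}\chi$. If the test fails at $i=0$, bisection finds a failure followed by a success in $O(\log\log\chi)$ calls.

A stage therefore costs $O(K^\mu\log\log\chi)$ calls on average. The first stage has $\Delta\le(b+1)E$, so only $O(1)$ stages have $K=1$. In the remaining stages $K$ doubles each time and stays below $6^{p+1}\Gamma$. Summing the geometric series proves the theorem. \qed

\subsection{Implementation details}

Theorem~\ref{th:upper} counts oracle calls. For $p\in\{2,3\}$, a stage uses only values, gradients and Hessians. Its line 2 amounts to minimizing a linear function under three convex quadratic constraints. For $p=2$ the subproblem of the initial phase is convex too. For any $p$, that phase can be omitted at the price of $O(\log(2\Delta_0/\e))$ further stages with $K=1$. For $p\ge4$, line 2 is a system of polynomial inequalities, and we make no claim about its arithmetic cost. Very crude values of $R$ and $\chi$ suffice, since they affect the bound only through $\log\log\chi$.

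\section{Lower Complexity Bound}

\begin{theorem}\label{th:lower}
Let $p\ge1$, $2\le s\le p+1$ and $\Delta_0=20\e$. There are constants $c,C$ with the following property. Let $\Gamma\ge C$ and $\chi\ge\Gamma^C$, and put
\[
T=\begin{cases}
c\,\Gamma^{\frac s{p+1-s}}\log\dfrac{\log\chi}{\log\Gamma},& s<p+1,\\[2mm]
c\,\chi^{c},& s=p+1.
\end{cases}
\]
For all sufficiently large $n$, every randomized method making at most $T$ oracle calls fails to find an $\e$-solution, with probability at least $4/5$, on some infinitely differentiable $f\in\mathcal F_{p,s}(\Gamma,\chi)$. This holds even if the oracle returns derivatives of all orders. For deterministic methods, dimension $n=O(T)$ suffices.
\end{theorem}

By Markov's inequality, a bound of the same order holds for the expected number of calls. If $\log\chi\ge\log^2\Gamma$, the logarithm in $T$ is at least $\frac12\log\log\chi$, so Theorem~\ref{th:upper} is optimal. For $\Gamma^C\le\chi\le\exp(\log^2\Gamma)$, the two bounds differ by at most a factor $O(\log\log\Gamma)$. We do not determine the complexity for $\chi<\Gamma^C$.

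Suppose that an affine-invariant method had a dimension-free guarantee in terms of $M_pD^{p+1}/\e$ and $\Delta_0/\e$ in the standard norm. It would then have the same guarantee in every Euclidean norm. Taking $s=2$, fixing $\Gamma$ and letting $\chi\to\infty$ shows that no such method exists.

The hard function is a chain of $m$ blocks. Each block has its own length scale, which is hidden behind $J-1$ nested screens. A query at too small a scale sees nothing, and a query at too large a scale sees only a screen. By translation and scaling, we may take $x_0=0$, $\Delta_0=1$, $\e=1/20$, and choose $R$ freely. Below, $J\ge1$ and $m$ exceeds a sufficiently large constant.

\subsection{One block}

Let $\zeta:\R\to[0,1]$ be smooth, with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. Define $\varphi$ on $[0,\infty)$ by
\[
\varphi(0)=\varphi'(0)=0,\qquad \varphi''(t)=t^{p-1}\zeta(t)\big(1-\zeta(t/m)\big).
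\]
It is convex and nondecreasing, and it vanishes on $[0,1]$. Since $\varphi''(t)=t^{p-1}$ on $[2,m]$,
\begin{equation}\label{eq:growth}
\varphi(t)\le2m\quad\Longrightarrow\quad t\le m\ \text{ and }\ t^{p+1}\le C(1+\varphi(t)).
\end{equation}
For $t\ge1$ and $1\le k\le p+1$ we have $|\varphi^{(k)}(t)|\le C\min\{t,m\}^pt^{1-k}$. The $k$-th derivative of $\|v\|_2$ has norm at most $C\|v\|_2^{1-k}$ in any dimension. By the chain rule, the derivatives of $v\mapsto\varphi(\|v\|_2)$ of orders $1,\dots,p+1$ are bounded by $Cm^p$, and the derivative of order $p+1$ is bounded by $C$.

Put $\beta=100p$, $\ell_j=\beta^{J-j}$ and $V_j=m^{\ell_j}$. Let $\xi_1,\dots,\xi_{J-1}$ be independent and uniform on $[0.6,0.8]$, and define the radii
\[
r_1=\frac1{m^3J},\qquad r_{j+1}=r_jm^{-\xi_j\ell_j}.
\]
For $j<J$ we have $0.6\ell_j\le\sum_{l=j}^{J-1}\xi_l\ell_l\le0.81\ell_j$. With the deterministic number $r_{\min}=r_1m^{-\ell_1}$, it follows that
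\begin{equation}\label{eq:radii}
r_{\min}\le r_jm^{-\ell_j}\le r_J\le r_j,\qquad 1\le j\le J.
\end{equation}

Fix a smooth convex function $\Theta$ with $\Theta(t)=0$ for $t\le1$ and $\Theta(t)=t-2$ for $t\ge3$. For $d\in\R^J$, let $N_j=\|(d_1,\dots,d_j)\|_2$, and define
\begin{equation}\label{eq:block}
\psi_J=\varphi\Big(\frac{N_J}{r_J}\Big),\qquad
\psi_j=\psi_{j+1}+V_j\,\Theta\Big(\frac{N_j}{r_j}-\frac{\psi_{j+1}}{V_j}\Big),\quad j=J-1,\dots,1 .
\end{equation}

\begin{lemma}\label{lem:block}
The function $\psi_1$ is smooth and convex, and $\psi_1\ge\psi_J$. As a function of $v=d/r_J$, its derivative of order $p+1$ is bounded by $C$. Its derivatives of orders $1,\dots,p$ are bounded in terms of $p,m,J$. Moreover:
\begin{itemize}
\item[(a)] if $N_J<r_J$, then $\psi_1=0$ near $d$;
\item[(b)] if $j<J$, $N_j>6r_j$ and $N_J<2N_j$, then $\psi_j=V_j(N_j/r_j-2)$ near $d$.
\end{itemize}
In case (b), the formula for $\psi_1$ near $d$ involves only $d_1,\dots,d_j$ and $r_1,\dots,r_j$.
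\end{lemma}

\begin{proof}
In the variable $v$, the passage from $\psi_{j+1}$ to $\psi_j$ is the operation of Lemma~\ref{lem:screen} in the Appendix, with $V=V_j$ and $G=G_j:=V_jr_J/r_j$. We have
\[
m^{0.19\ell_j}\le G_j\le m^{0.4\ell_j},\qquad G_j^2/V_j\le m^{-0.2\ell_j}.
\]
In particular, $G_j\ge m^{19p}$, $G_{j+1}\le G_j/4$ and $\sum_jG_j^2/V_j\le1$.

Apply Lemma~\ref{lem:screen} for $j=J-1,\dots,1$. Each application gives a $G_j$-Lipschitz function and increases the bounds on the derivatives of orders $2,\dots,p+1$ by at most $CG_j^2/V_j$. By induction, all derivatives of $\psi_{j+1}$ of orders $1,\dots,p+1$ are at most $G_j/4$, so the lemma applies at every step. The total increase is at most $C$. This proves the first assertions.

In case (a), $\psi_J=0$ and $N_j<r_j$ for all $j$, so every $\psi_j$ vanishes. In case (b), we use that $\psi_{j+1}(0)=0$ and that $\psi_{j+1}$ is $(G_j/4)$-Lipschitz in $v$. This gives $\psi_{j+1}/V_j\le N_J/(4r_j)<N_j/(2r_j)$. The argument of $\Theta$ in \eqref{eq:block} therefore exceeds $3$. Both sets of conditions are open.
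\end{proof}

\subsection{The hard function}

Let $L=mJ$, and let $u_0,\dots,u_L$ be a uniformly random orthonormal system in $\R^n$. Put $z_k=\la u_k,x\ra$. Split the differences $z_{k-1}-z_k$, $1\le k\le L$, into consecutive blocks $d^{(1)},\dots,d^{(m)}\in\R^J$. Each block receives its own radii $r^{(i)}_j$, independent of everything else, and the corresponding function $\psi_1^{(i)}$. Write $\Lambda(y)=\sqrt{1+\|y\|_2^2}$ and $\alpha=1/(10\sqrt{L+1})$. Set
\[
g(x)=\Lambda(z_0-1)+\Lambda(\alpha x)+\frac1m\sum_{i=1}^m\psi^{(i)}_1(d^{(i)}).
\]
Let $A_i$ be the linear map $x\mapsto d^{(i)}/r_J^{(i)}$. The unknown norm is the $s$-convex norm given by
\[
|x|^s=|z_0|^s+\|\alpha x\|_2^s+\sum_{i=1}^m\big\|m^{-\frac1{p+1}}A_ix\big\|_2^s .
\]
The derivatives of $\Lambda$ of orders $1,\dots,p+1$ are bounded by $C$. Lemma~\ref{lem:block}, H\"older's inequality and $s\le p+1$ now give
\[
\big|\nabla^{p+1}g(x)[h_1,\dots,h_{p+1}]\big|\le C|h_1|\cdots|h_{p+1}|.
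\]

One more screen makes very distant queries useless. Let $G$ depend only on $p,m,J$ and be such that $G/2$ bounds the standard norms of the derivatives of $g$ of orders $1,\dots,p+1$. Define
\[
f(x)=g(x)+V\,\Theta\Big(\frac{G\|x\|_2-g(x)}{V}\Big),
\qquad V=\max\Big\{\frac{3G}{\alpha},\frac{G^2}{\alpha^{p+1}}\Big\}.
\]
By Lemma~\ref{lem:screen}, $f$ is smooth and convex, $f\ge g$, and $f=g$ for $\|x\|_2\le3/\alpha$. Since $\alpha\|h\|_2\le|h|$, the same lemma gives $M_p\le C$ in the norm $|\cdot|$. Also $g(x)\le3+G\|x\|_2/2$, so
\begin{equation}\label{eq:far}
f(x)=G\|x\|_2-2V\qquad\text{for }\|x\|_2>R_\infty:=6(V+1)/G .
\end{equation}

\begin{lemma}\label{lem:class}
Let $R=6/\alpha$. The function $f$ belongs to $\mathcal F_{p,s}(\Gamma,\chi)$ whenever
\begin{equation}\label{eq:params}
\Gamma\ge Cm^{(p+1-s)/s},\qquad \log\chi\ge C\beta^J\log m .
\end{equation}
Every $\e$-solution has $\|x\|_2\le R_\infty$ and $z_L\ge1/4$.
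\end{lemma}

\begin{proof}
We have $f\ge2$, $f(0)=1+\sqrt2$ and $f(u_0+\dots+u_L)\le2.01$. Thus $f(0)-f^*\le1$ and $S\subseteq\{g\le4\}$.

On the latter set, $|z_0|\le4$, $\|\alpha x\|_2\le3$ and $\sum_i\varphi(\|A_ix\|_2)\le2m$. By \eqref{eq:growth}, $\|A_ix\|_2\le m$ for each $i$, and $\sum_i\|A_ix\|_2^s\le Cm$. Hence $|x|^s\le Cm^{1-s/(p+1)}$ on $S$, and $M_pD^{p+1}\le Cm^{(p+1-s)/s}$. The standard diameter of $S$ is at most $R$. Since $|h|\le Cm\|h\|_2/r_{\min}$, we may take $\bar M_p=C(m/r_{\min})^{p+1}$. Then $\log(\bar M_pR^{p+1}/\e)\le C\beta^J\log m$.

An $\e$-solution has $g(x)\le2.06$. So $\|x\|_2\le3/\alpha\le R_\infty$ and $\Lambda(z_0-1)\le1.06$, which gives $z_0\ge1/2$. Finally,
\[
|z_0-z_L|\le\sqrt J\sum_{i=1}^m\|d^{(i)}\|_2\le\sqrt J\,m^2r_1\le\tfrac14 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

We run the method against a simulated oracle, which discloses the random data in order. At the start it discloses $u_0$. Disclosing the index $k=(i-1)J+j$, which we call level $j$ of block $i$, means disclosing $u_k$ and $r_j^{(i)}$.

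\emph{The simulated oracle.} Suppose that the indices up to $k$ have been disclosed and that the method queries $x$. If $k=L$, or if $\|x\|_2>R_\infty$, the oracle gives the true answer. By \eqref{eq:far}, this needs no new data. Otherwise let $k+1$ be level $j$ of block $i$. We drop the superscript $(i)$. The number
\[
\rho=\big(d_1^2+\dots+d_{j-1}^2+z_k^2\big)^{1/2}
\]
is determined by $x$ and the disclosed data. Define the windows
\[
I_l=\big[\tfrac12r_lm^{-\ell_l},\ 8r_l\big].
\]
The oracle discloses the levels $l=j,j+1,\dots$ of this block, and stops at the first $l$ for which $l=J$ or $\rho\notin I_l$. It then answers with the derivatives of the formula for $f$, modified as follows.
\begin{itemize}
\item The terms of the blocks after $i$ are omitted.
\item If $l<J$ and $\rho$ lies below $I_l$, the term of block $i$ is omitted too.
\item If $l<J$ and $\rho$ lies above $I_l$, the recursion \eqref{eq:block} for block $i$ starts from $\psi_l=V_l(N_l/r_l-2)$.
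\end{itemize}
If the modified function is not smooth near $x$, the answer is zero. In all cases the answer depends only on $x$ and the disclosed data.

\emph{The answers are correct with high probability.} Let $\omega=r_{\min}/(8\sqrt J)$. Let $\mathcal E$ be the event that every query, and the output, either has norm greater than $R_\infty$ or satisfies $|z_{k'}|\le\omega$ for all $k'$ undisclosed when the point is chosen. By Lemma~\ref{lem:hidden}, $\mathbb P(\mathcal E)\ge9/10$ for large $n$.

Assume $\mathcal E$ and consider a query as above. Every block after $i$ has $N_J\le2\omega\sqrt J=r_{\min}/4$. Its term vanishes near $x$ by Lemma~\ref{lem:block}(a). In block $i$ we have $|N_{l'}-\rho|\le r_{\min}/4$ for all $l'\ge j$. If $\rho$ lies below $I_l$, then $N_J<r_J$ by \eqref{eq:radii}, and part (a) applies. If $\rho$ lies above $I_l$, then $N_l>7r_l$ and $N_J<2N_l$, and part (b) applies. So the modified function agrees with $f$ near $x$. On $\mathcal E$, the simulated run is therefore the true run.

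\emph{A query discloses fewer than three indices on average.} Condition on everything up to the disclosure of a level $l\ge j$, with $l<J$. Then $\rho$ is fixed, and $\log_mr_{l+1}$ is uniform on an interval of length $0.2\ell_l$. The event $\rho\in I_{l+1}$ confines it to an interval of length $\ell_{l+1}+\log_m16\le2\ell_{l+1}$. This event thus has conditional probability at most $10/\beta\le1/10$. The expected number of levels disclosed by the query is at most $2+\sum_{t\ge1}10^{-t}<3$.

\emph{Conclusion.} Suppose that the method makes at most $L/30$ calls. By Markov's inequality, $u_L$ is disclosed with probability at most $1/10$. If it is not disclosed and $\mathcal E$ holds, the output has $\|x\|_2>R_\infty$ or $|z_L|\le\omega<1/4$. By Lemma~\ref{lem:class}, it is not an $\e$-solution. The method thus fails with probability at least $4/5$ on the random function, and hence on one of its realizations.

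For $s<p+1$, take the largest $m$, and then the largest $J$, allowed by \eqref{eq:params}. This gives $m\ge c\Gamma^{s/(p+1-s)}$ and $J\ge c\log(\log\chi/\log\Gamma)$. For $s=p+1$, take $J=1$ and $m=\lfloor\chi^c\rfloor$. In both cases $L/30\ge T$ and $L=O(T)$, with suitable constants.

For a deterministic method, choose each $u_k$ when it is disclosed, orthogonal to the earlier $u_{k'}$ and to all queries so far. Choose the remaining vectors at the end, orthogonal also to the output. This is possible when $n\ge2L+2$, and it makes $\mathcal E$ certain. The estimate for the number of disclosed indices is unchanged, so the method fails for some choice of the radii. \qed

\section{Extension to Uniformly Convex Functions}

We now replace the assumptions (i) and (ii) by the following one. In some unknown $s$-convex norm, $\nabla^pf$ is $M_p$-Lipschitz and
\begin{equation}\label{eq:uc}
f(x+h)\ge f(x)+\la\nabla f(x),h\ra+\frac{\sigma_{p+1}}{p+1}|h|^{p+1}\qquad\text{for all }x,h.
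\end{equation}
The method is given $\Delta_0$ and a number $\gamma\ge16$ with $M_p/\sigma_{p+1}\le\gamma$. Function values now reveal the length of a long step up to a power of $\gamma$, so the standard norm is no longer needed.

\begin{theorem}\label{th:uc}
Let $2\le s<p+1$.
\begin{itemize}
\item[(a)] Starting from $x=x_0$ and $\Delta=\Delta_0$, run \textsc{Stage}$(x,\Delta,24\gamma)$ with $R=\infty$, and halve $\Delta$ after each run. This finds an $\e$-solution, and the expected number of oracle calls is at most
\[
C\,\gamma^{\frac s{p+1-s}}\,\log\log\gamma\,\Big\lceil\log_2\frac{\Delta_0}\e\Big\rceil .
\]
\item[(b)] Let $\gamma\ge C$ and $\e\le8^{-p-2}\Delta_0$. For large $n$, every randomized method making at most $c\gamma^{s/(p+1-s)}$ calls fails with probability at least $9/10$ on some function of this class.
\end{itemize}
\end{theorem}

The exponent of $\gamma$ is therefore optimal at any fixed, sufficiently small relative accuracy. We do not claim that the product in (a) is optimal as $\e\to0$.

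\begin{proof}
(a) In each stage, rescale the norm so that $\sigma_{p+1}/(p+1)=6\cdot2^{p+1}\Delta$. Then $\{f\le f^*+6\Delta\}$ lies within distance $1/2$ of $x_*$, and $M_p/(p+1)!\le24\gamma\Delta$. So \eqref{eq:standing} holds with $K=24\gamma$, and Lemma~\ref{lem:stage} applies.

It remains to bound the cost of \textsc{Move}$(v)$ when $W:=\delta_w(v)>\eta$. By \eqref{eq:uc}, $\delta_w(h)\ge|h|^{p+1}$ for all $h$. Together with \eqref{eq:second}, this gives $W/(4K)\le|v|^{p+1}\le W$. For $\lambda\le1$, the test $\delta_w(\lambda v)\le\eta$ therefore succeeds if $\lambda^{p+1}W\le\eta/(4K)$, and fails if $\lambda^{p+1}W>4K\eta$. Only $O(\log K)$ dyadic values of $\lambda$ remain, and bisection takes $O(\log\log\gamma)$ calls.

(b) Let $u_0,\dots,u_m$ be a uniformly random orthonormal system, and let $z_k=\la u_k,x\ra$. Define the affine functions $e_0=z_0-1$ and $e_i=m(z_i-z_{i-1})$ for $1\le i\le m$, with gradients $a_i$. Let $\alpha=1/(16(m+2))$, and let $\omega\in(0,\alpha]$ be small. Take $x_0=0$ and
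\[
f(x)=\sum_{i=0}^m\sum_\pm\big(\pm e_i(x)-\omega\Lambda(x)\big)_+^{p+1}+\big(\alpha\Lambda(x)\big)^{p+1},
\qquad
|h|^s=\sum_{i=0}^m|\la a_i,h\ra|^s+\|\alpha h\|_2^s .
\]
This is a perturbed form of the chain function used in the experiments of \cite{G18}. Below, $C_m$ depends only on $p$ and $m$.

\emph{Smoothness.} Each inner function $y=\pm e_i-\omega\Lambda$ satisfies $|y|\le C_m\Lambda$, $\|\nabla y\mp a_i\|_2\le\omega$, and $\|\nabla^ky\|_2\le C\omega\Lambda^{1-k}$ for $2\le k\le p+1$. Apply the chain rule to $\nabla^{p+1}(y_+^{p+1})$, away from the null set $\{y=0\}$. In every term that contains a higher derivative of $y$, the powers of $\Lambda$ cancel and a factor $\omega$ remains. Hence, almost everywhere,
\[
|\nabla^{p+1}f(x)[h]^{p+1}|\le C\sum_i|\la a_i,h\ra|^{p+1}+(C\alpha^{p+1}+C_m\omega)\|h\|_2^{p+1}.
\]
For small $\omega$ this is at most $C|h|^{p+1}$. Since $\nabla^pf$ is locally Lipschitz, polarization gives $M_p\le C$.

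\emph{Uniform convexity.} We have $p\ge2$ and $\nabla^2(\Lambda^{p+1})\succeq(p+1)\Lambda^{p-1}I$. The same estimates on $y$ give
\[
\nabla^2f(x)[h]^2\ge\sum_i|e_i(x)|^{p-1}\la a_i,h\ra^2+\big((p+1)\alpha^{p+1}-C_m\omega\big)\Lambda(x)^{p-1}\|h\|_2^2 .
\]
For small $\omega$, the last term is at least $\alpha^{p+1}\|x\|_2^{p-1}\|h\|_2^2$. In any dimension, including dimension one, $\int_0^1(1-t)\|x+th\|_2^{p-1}dt\ge c\|h\|_2^{p-1}$. Integrating along a segment and using H\"older's inequality, we get
\[
f(x+h)-f(x)-\la\nabla f(x),h\ra
\ge c\Big(\sum_i|\la a_i,h\ra|^{p+1}+\|\alpha h\|_2^{p+1}\Big)
\ge c\,(m+2)^{1-\frac{p+1}s}|h|^{p+1}.
\]
So the condition number is at most $Cm^{(p+1-s)/s}$. We can make it at most $\gamma$ with $m\ge c\gamma^{s/(p+1-s)}$.

\emph{Hardness.} Disclose $u_0$ at the start and $u_t$ after the $t$-th query. Answer that query with the terms $i>t$ omitted. By Lemma~\ref{lem:hidden}, for large $n$ the following holds with probability at least $9/10$: all queries and the output satisfy $|z_k|\le\omega\|x\|_2/(4m)$ for every $k$ undisclosed when they are chosen. The omitted terms then vanish near each query, so the answers are correct.

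After at most $m-1$ queries, the output thus has $|z_m|\le\omega\Lambda(x)$. If $\alpha\Lambda(x)\ge1/8$, then $f(x)\ge8^{-p-1}$. Otherwise $\omega\Lambda(x)\le1/8$, and
\[
\tfrac78\le|1-z_m|\le|e_0|+\frac1m\sum_{i=1}^m|e_i| .
\]
So some $|e_i|$ is at least $1/4$, and again $f(x)\ge8^{-p-1}$. On the other hand, $f(0)\le2$ and
\[
0\le f^*\le f(u_0+\dots+u_m)=(\alpha\sqrt{m+2})^{p+1}\le16^{-p-1}.
\]
With $\Delta_0=2$, the residual of the output exceeds $8^{-p-2}\Delta_0$. Other values of $\Delta_0$ follow by scaling.
\end{proof}

This example also shows why Theorem~\ref{th:upper} uses the diameter of a level set. The bound on $f^*$ gives $\Lambda(x_*)\le\sqrt{m+2}$ and $|e_i(x_*)|\le2\alpha\sqrt{m+2}$, and hence $|x_*-x_0|\le2$. So $M_p|x_*-x_0|^{p+1}/\e$ is bounded by a constant and $\chi$ is polynomial in $m$, while $m$ calls are needed. If $D$ were replaced by the distance to a solution, the dependence on $\chi$ would be polynomial for every $p\ge2$.

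\appendix
\section{Technical lemmas}

\begin{lemma}\label{lem:screen}
Let $F\ge0$ be a smooth convex function on a Euclidean space, with $\|\nabla^kF\|_2\le G$ for $1\le k\le p+1$. Let $N(v)$ be the norm of the orthogonal projection of $v$ onto a fixed subspace. For $V\ge G>0$, put
\[
\tilde F=F+V\,\Theta\big((GN-F)/V\big).
\]
Then $\tilde F$ is smooth, convex and $G$-Lipschitz, and $\tilde F\ge F$. It equals $F$ where $GN\le V$, and it equals $GN-2V$ where $GN-F\ge3V$. At each point there is $\theta\in[0,1]$ such that
\[
\|\nabla^k\tilde F-(1-\theta)\nabla^kF\|_2\le CG^2/V,\qquad 2\le k\le p+1 .
\]
\end{lemma}

\begin{proof}
We have $\Theta\ge0$ and $0\le\Theta'\le1$. So the map $(t_1,t_2)\mapsto t_1+V\Theta((t_2-t_1)/V)$ is convex, and its partial derivatives are nonnegative and sum to one. This gives convexity and the Lipschitz bound. The two identities follow from the definition of $\Theta$ and from $F\ge0$.

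On the open set $\{GN<V\}$ we have $\tilde F=F$, and we take $\theta=0$. Elsewhere $N\ge V/G\ge1$. There $N$ is smooth, and $\|\nabla^k(GN)\|_2\le CGN^{1-k}\le CG^2/V$ for $2\le k\le p+1$. Let $W=GN-F$ and $\theta=\Theta'(W/V)$. The derivatives of $W$ of orders $1,\dots,p+1$ are bounded by $CG$. By the chain rule, $\nabla^k\tilde F$ equals $(1-\theta)\nabla^kF+\theta\nabla^k(GN)$ plus at most $C$ further terms. Each of these is $V^{1-r}\Theta^{(r)}(W/V)$ times a product of $r\ge2$ derivatives of $W$. Its norm is at most $CV^{1-r}G^r\le CG^2/V$.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $u_0,\dots,u_L$ be a uniformly random orthonormal system in $\R^n$, disclosed in order. Suppose that the points $x_1,\dots,x_{T+1}$, and each decision to disclose the next vector, depend only on the vectors already disclosed and on independent randomness. Let $\tau>0$. Then, with probability at least
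\[
1-\frac{(T+1)(L+1)}{\tau^2(n-L)},
\]
we have $|\la u_k,x_t\ra|\le\tau\|x_t\|_2$ for all $t$ and all $u_k$ undisclosed when $x_t$ is chosen.
\end{lemma}

\begin{proof}
Condition on the independent randomness and on the vectors disclosed before $x_t$ is chosen. Then $x_t$ is fixed. Each remaining $u_k$ is uniform on the unit sphere of the orthogonal complement of the disclosed vectors, which has dimension at least $n-L$. Hence $\mathbb E\la u_k,x_t\ra^2\le\|x_t\|_2^2/(n-L)$. Apply Chebyshev's inequality and sum over $t$ and $k$.
\end{proof}

\end{document}
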